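\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{remark}{\indent Remark}
\newtheorem{problem}{\indent Problem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\C}{\mathcal C}
\newcommand{\CT}{\mathcal C_{\mathrm{TP}}}

\begin{document}

\title{A multi-stage solution to the nearest-process problem in quantum process tomography: error analysis and computational limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum process tomography often ends by replacing an unphysical least squares estimate with a nearby physical process. We study this step in the Frobenius norm, for trace-preserving and non-trace-preserving processes in dimension $d$. The known closed-form two-stage solution can enlarge the error by a factor of order $d$, and alternating projections can need order $d^2$ spectral decompositions to remove this factor. We propose a multi-stage solution built from closed-form passes, each costing $O(d^6)$ operations in exact arithmetic. For every input and $0<\delta\le1$, $O(\log d\,\log(d/\delta))$ passes give a physical estimate whose error is at most $1+\delta$ times that of the input, whatever the true process is. With $O(\delta^{-1}\log d+\log^2d)$ passes we find a process within a factor $1+\delta$ of the minimal distance. We also prove two limits. For $d\ge18$, the nearest process cannot in general be obtained by finitely many arithmetic operations, radicals and spectral decompositions of size below $2^{\lfloor d/6\rfloor}$. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, the minimal distance cannot be approximated within a factor $1+d^{-c}$ in polylogarithmic space, for any fixed $c>0$.
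\end{abstract}

\section{Introduction}
Quantum process tomography (QPT) reconstructs the dynamics of a quantum device from measurements on its outputs \cite{chuang}. Linear inversion of the data is fast, and it underlies protocols with optimal sample complexity among those without quantum memory \cite{bravo}. Its result, however, is usually not a physical process. The natural correction is to take the nearest physical process in the Frobenius norm, which never increases the error. For quantum states, the corresponding projection needs one spectral decomposition \cite{smolin}. For processes, positivity has to be reconciled with a partial trace constraint, and this projection becomes the main computational cost \cite{surawy}.

Two approaches have been followed. The first is iterative. Knee \emph{et al.} \cite{knee} used Dykstra's alternating projections, and Surawy-Stepney \emph{et al.} \cite{surawy} introduced a hyperplane intersection method that is much faster in simulations. General semidefinite solvers also apply \cite{baldwin}. The second approach is analytical. Xiao \emph{et al.} \cite{xiao} posed the nearest-process problem as their Problem 2 and gave a suboptimal closed-form two-stage solution (TSS), which removes the negative eigenvalues and then normalizes the Kraus operators. Barber\`a-Rodr\'iguez \emph{et al.} \cite{barbera} combined such a normalization with Dykstra iterations. Afham and Tomamichel \cite{afham1} showed that the normalization is an exact projection for the Bures distance, and fidelity guarantees for QPT were obtained in \cite{afham2}.

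In the Frobenius norm, these methods leave a gap between cost and accuracy. We show in Section \ref{sec:ex} that $K$ rounds of alternating projections followed by the normalization can enlarge the error by a factor of order $d/\sqrt{K+1}$, where $d$ is the dimension of the system. Matrix multiplicative weights solve related programs in few iterations \cite{jain}, but their error is additive and does not shrink with the statistical noise. We know of no earlier method that provably comes within a factor $1+\delta$ of the minimal distance, for fixed $\delta$, with polylogarithmically many spectral decompositions.

In this paper, we give such a method and prove limits on how far it can be improved. The main contributions are the following.
\begin{enumerate}
\item[(i)] We construct a closed-form pass that moves any Hermitian matrix no farther from any physical process, and reduces its squared distance to the physical set by a factor $1-\Omega(1/\log d)$. For alternating projections the factor can be $1-O(d^{-2})$.
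\item[(ii)] From this pass we obtain a physical estimate with no loss of accuracy, and a $(1+\delta)$-approximation of the nearest-process problem. Counted in exact arithmetic, the first costs logarithmic factors more than TSS, and the second costs a further factor $1/\delta$. For inputs of low rank, the first algorithm works directly on Kraus operators.
\item[(iii)] We prove that for $d\ge78$ no finite number of stages of the kind used in \cite{xiao} solves the problem exactly.
\item[(iv)] Assuming $\mathrm{PSPACE}\ne\mathrm{EXP}$, we prove that accuracy $\delta=d^{-c}$ cannot be reached in polylogarithmic space. Under this assumption, the factor $1/\delta$ cannot be replaced by a power of $\log(1/\delta)$ in any scheme whose stages run in polylogarithmic parallel time.
\end{enumerate}

Section \ref{sec:pre} formulates the problems. Section \ref{sec:alg} proves a trace inequality and presents the algorithms. Their cost is given in Section \ref{sec:cost} and their error in Section \ref{sec:err}. Section \ref{sec:lim} proves the two limits. Section \ref{sec:ex} gives an example, and Section \ref{sec:con} concludes.

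Notation: $\langle A,B\rangle=\Tr(A^\dagger B)$, $\|A\|$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm. We write $A\ge0$ for a positive semidefinite matrix. Inequalities between vectors are entrywise. The positive part of a Hermitian matrix is $A_+$. The partial trace over the first tensor factor is $\Tr_1$. We assume $d\ge2$.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Process matrices}
In the natural basis, a process is represented by a matrix $X$ on $\mathbb C^d\otimes\mathbb C^d$, whose first factor is the output \cite{xiao}. The physical processes and the trace-preserving (TP) processes form the compact convex sets
\begin{equation}
\C=\{X\ge0:\Tr_1X\le I\},\qquad \CT=\{X\ge0:\Tr_1X=I\}.
\end{equation}
The rank of $X$ is its Kraus rank. Every $X\in\C$ satisfies $\|X\|\le\Tr X\le d$. We write $\dist(A)$ for the distance from $A$ to $\C$.

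For $Y\ge0$, define the excess $\eta(Y)=\max\{\|\Tr_1Y\|_\infty-1,0\}$. Then $Y/(1+\eta)\in\C$, and
\begin{equation}\label{eq:eta}
\frac{\eta}{\sqrt d}\le\dist(Y)\le\Big\|Y-\frac{Y}{1+\eta}\Big\|\le d\eta .
\end{equation}
The last inequality follows from $\|Y\|\le\Tr Y\le d(1+\eta)$. For the first, let $\eta>0$ and let $v$ be a top unit eigenvector of $\Tr_1Y$. Every $X\in\C$ satisfies $\eta\le\langle I\otimes vv^\dagger,Y-X\rangle\le\sqrt d\,\|Y-X\|$.

\subsection{Physical correction of an estimate}
Let $D$ be a Hermitian estimate, for example the Hermitian part of the least squares solution. We make no assumption on how it was obtained.

\begin{problem}\label{p1}
Find the matrix $X^\star\in\C$ that minimizes $\|X^\star-D\|$.
\end{problem}

This is Problem 2 of \cite{xiao}, and the case $D\ge0$ is Problem 2.2 there. As observed in \cite{surawy}, error bounds need only the following property of $X^\star$.

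\begin{problem}\label{p2}
Find $\hat X\in\C$ such that $\|\hat X-X\|\le\|D-X\|$ for every $X\in\C$.
\end{problem}

\begin{remark}\label{rem:tp}
The TP versions reduce to these problems. The map $\mathcal T(A)=A+I\otimes(I-\Tr_1A)/d$ is the orthogonal projection onto the affine space $\{\Tr_1X=I\}$, and it sends $\C$ into $\CT$. Compute $\hat X$ from $D'=\mathcal T(D)$ and return $\mathcal T(\hat X)$. For $X\in\CT$ we have
\[
\|\mathcal T(\hat X)-X\|\le\|\hat X-X\|,\qquad \|\mathcal T(\hat X)-D'\|\le\|\hat X-D'\|,
\]
and $\|X-D\|^2=\|X-D'\|^2+\|D'-D\|^2$. Hence a solution of either problem within a factor $\gamma\ge1$ gives a TP solution within the same factor. The last map $\mathcal T$ may increase the rank.
\end{remark}

\section{Trace inequality and multi-stage solution}\label{sec:alg}
\subsection{A trace inequality}For positive semidefinite matrices $Y$ and $B$ of equal size, define
\begin{equation}\label{eq:g}
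g(Y,B)=\min_{X\ge0}\Big\{\tfrac12\|X-Y\|^2+\langle B,X\rangle\Big\}.
\end{equation}
The minimizer is $(Y-B)_+$. Since $X=0$ satisfies the partial trace constraint strictly, Lagrange duality gives
\begin{equation}\label{eq:dual}
\tfrac12\dist(Y)^2=\max_{\Lambda\ge0}\big\{g(Y,I\otimes\Lambda)-\Tr\Lambda\big\}.
\end{equation}
The difficulty is that $Y$ and $I\otimes\Lambda$ do not commute. Given spectral decompositions $Y=\sum_ia_iu_iu_i^\dagger$ and $B=\sum_jb_jv_jv_j^\dagger$, we compare $g$ with
\begin{equation}\label{eq:h}
h(Y,B)=\sum_{i,j}|u_i^\dagger v_j|^2\,\frac{a_i^2b_j}{a_i+b_j},
\end{equation}
where $0/0=0$. Weighting pairs of eigenvalues by their overlaps is an idea of Nussbaum and Szko{\l}a from hypothesis testing \cite{ns}. A comparison up to a constant factor would be of no use here, because the two terms in \eqref{eq:dual} nearly cancel. We need the constant to act only by rescaling $B$.

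\begin{proposition}\label{prop:trace}
For all positive semidefinite $Y$ and $B$, in any dimension,
\begin{equation}\label{eq:trace}
\tfrac15\,g(Y,5B)\le h(Y,B)\le5\,g(Y,B/5).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Adding a small multiple of $I$ and passing to the limit, we may assume $Y,B>0$. Let $T$ be the unique solution of $TY+BT=B$, that is, $Tu_i=B(a_iI+B)^{-1}u_i$. Define
\[
M=I-T,\qquad J=TY=BM,\qquad X=MYM^\dagger,\qquad Z=T^\dagger BT .
\]
Since $M^\dagger B+YM^\dagger=Y$, exchanging $Y$ and $B$ exchanges $T$ with $M^\dagger$, $J$ with $J^\dagger$, and $X$ with $Z$. Lemma \ref{lem:syl} in the Appendix therefore gives $\|M^\dagger BM\|\le2\|J\|$.

Put $P=TYT^\dagger$. Then $Y-X=J+J^\dagger-P$, and expanding the square gives
\[
\|Y-X\|^2=2\|J\|^2+2\operatorname{Re}\Tr[(J-P)^2]-\|P\|^2 .
\]
Moreover $J-P=JM^\dagger$, so $\Tr[(J-P)^2]=\Tr[(M^\dagger J)^2]=\|M^\dagger BM\|^2$. This proves the first bound below, and the second follows by the exchange:
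\begin{equation}\label{eq:ten}
\|Y-X\|^2\le10\|J\|^2,\qquad\|B-Z\|^2\le10\|J\|^2 .
\end{equation}

The quantities $\|J\|^2$, $\langle B,X\rangle$ and $\langle B-Z,Y\rangle$ are sums of the form \eqref{eq:h}, with summands
\[
\frac{a^2b^2}{(a+b)^2},\qquad\frac{a^3b}{(a+b)^2},\qquad\frac{a^3b+2a^2b^2}{(a+b)^2},
\]
respectively. Hence $\langle B,X\rangle=h-\|J\|^2$ and $\langle B-Z,Y\rangle=h+\|J\|^2$, where $h=h(Y,B)$.

Inserting $X\ge0$ in \eqref{eq:g} gives $g(Y,5B)\le5\|J\|^2+5\langle B,X\rangle=5h$. Since $Z\ge0$, replacing $B$ by $B-Z$ and dropping the positivity constraint can only lower the minimum in \eqref{eq:g}. Thus, by \eqref{eq:ten},
\[
g(Y,B/5)\ge\tfrac15\langle B-Z,Y\rangle-\tfrac1{50}\|B-Z\|^2\ge\tfrac15h .
\]
\end{IEEEproof}

For $B=I\otimes\Lambda$, the function $h$ reduces to $d\times d$ matrices. For $t>0$ define
\begin{equation}\label{eq:R}
R(t)=\Tr_1\big[Y^2(Y+tI)^{-1}\big]-I,\qquad\psi(t)=t\,\Tr[R(t)_+].
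\end{equation}
If $\Lambda=\sum_j\lambda_jv_jv_j^\dagger$ is a spectral decomposition with the zero eigenvalues omitted, then
\begin{equation}\label{eq:Q}
Q(\Lambda)\triangleq h(Y,I\otimes\Lambda)-\Tr\Lambda=\sum_j\lambda_j\,v_j^\dagger R(\lambda_j)v_j .
\end{equation}
In particular $Q(t\Pi)=\psi(t)$ when $\Pi$ projects onto the positive eigenspace of $R(t)$. Our algorithm uses only multipliers of this form.

\subsection{Multi-stage solution}
Let
\begin{equation}
L=\lceil\log_2(200d^3)\rceil,\qquad\kappa=63L=O(\log d).
\end{equation}
One \emph{pass} maps a Hermitian matrix $A$ to a matrix $\mathcal S(A)\ge0$ as follows.

\textbf{Step 1}. Compute $Y=A_+$ and $\eta=\eta(Y)$. If $\eta=0$, return $Y$.

\textbf{Step 2}. Among $t_\ell=2d\eta\,2^{-\ell}$, $0\le\ell<L$, choose the value $t$ with the largest $\psi(t)$. Let $\Pi$ project onto the positive eigenspace of $R(t)$.

\textbf{Step 3}. Return
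\begin{equation}
\mathcal S(A)=\Big(Y-\frac t5\,I\otimes\Pi\Big)_+ .
\end{equation}

Step 1 is the first stage of \cite{xiao}. We use the pass in two ways, each with a parameter $0<\delta\le1$.

\emph{Algorithm 1 (for Problem \ref{p2}).} Set $Y_0=D$ and $Y_k=\mathcal S(Y_{k-1})$ for $1\le k\le K=\lceil2\kappa\ln(d^{3/2}/\delta)\rceil$. Return $\hat X=Y_K/(1+\eta(Y_K))$.

\emph{Algorithm 2 (for Problem \ref{p1}).} Set $Y_0=D$. For $1\le k\le K=\lceil18\kappa/\delta\rceil$, compute
\begin{equation}
A_k=\frac{k-1}{k+1}Y_{k-1}+\frac2{k+1}D,\qquad Y_k=\mathcal S(A_k).
\end{equation}
Apply Algorithm 1 with parameter $1$ to $\bar A=\sum_kkA_k/\sum_kk$, and return its output.

The outer loops are classical. The first is a Fej\'er monotone iteration \cite{bb}. The second combines Halpern's anchoring \cite{halpern} with the averaging weights of \cite{lacoste}. What is new is the pass and its rate.

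\section{Computational complexity and storage requirements}\label{sec:cost}
As in \cite{xiao}, we work in exact arithmetic and charge $O(n^3)$ operations for a spectral decomposition of size $n$. Let $r\ge1$ be the rank of $Y$ in Step 1.

\textbf{Step 1}. The decomposition $Y=\sum_{i\le r}a_iu_iu_i^\dagger$ takes $O(d^6)$ operations and $O(d^4)$ storage. The matrices $\Tr_1(u_iu_i^\dagger)$ and the excess $\eta$ then take $O(rd^3)$ operations.

\textbf{Step 2}. Each $R(t_\ell)+I$ is a linear combination of these $r$ matrices. Forming and diagonalizing it takes $O(rd^2+d^3)$ operations.

\textbf{Step 3}. The span of the $2r$ vectors $u_i$ and $(I\otimes\Pi)u_i$ is invariant under $Y$ and under the projector $I\otimes\Pi$. On its orthogonal complement, $Y-\frac t5I\otimes\Pi$ is negative semidefinite. It is thus enough to diagonalize a matrix of size at most $2r$, and the step takes $O(r(r+d)d^2)$ operations. Subtracting a positive semidefinite matrix cannot create positive eigenvalues, so
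\begin{equation}\label{eq:rank}
\rank\mathcal S(A)\le\rank A_+ .
\end{equation}

\begin{table}[h]
\caption{Cost of the multi-stage solution}\label{tab}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\toprule
&Operations&Storage\\ \hline
Step 1&$O(d^6)$&$O(d^4)$\\
Step 2&$O((r+d)d^2\log d)$&$O(rd^2)$\\
Step 3&$O(r(r+d)d^2)$&$O(rd^2)$\\ \hline
Algorithm 1&$O(d^6\log d\,\log(d/\delta))$&$O(d^4)$\\
Algorithm 2&$O(d^6(\delta^{-1}+\log d)\log d)$&$O(d^4)$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} collects these costs. The two stages of TSS take $O(d^6)$ operations. In Algorithm 1, Step 3 already delivers the next iterate in diagonal form, so only $D$ itself has to be diagonalized at full size. By \eqref{eq:rank}, every later pass takes $O((r+\log d)(r+d)d^2)$ operations and $O(rd^2)$ storage, where $r=\rank D_+$.

\section{Error analysis}\label{sec:err}
\subsection{Error after one pass}
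\begin{theorem}\label{thm:pass}
For every Hermitian $A$ and every $X\in\C$,
\begin{equation}\label{eq:pass}
\|\mathcal S(A)-X\|^2\le\|A-X\|^2-\frac{\dist(A)^2}{\kappa}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
We treat the three steps in turn.

\emph{Step 1.} Since $Y$ is the projection of $A$ onto the positive semidefinite cone,
\begin{equation}\label{eq:s1}
\|Y-X\|^2\le\|A-X\|^2-\|A-Y\|^2 .
\end{equation}
If $\eta=0$, then $Y\in\C$ and \eqref{eq:pass} follows. Assume $\eta>0$.

\emph{Step 2.} We claim that the chosen $t$ satisfies
\begin{equation}\label{eq:s2}
\dist(Y)^2\le25L\,\psi(t).
\end{equation}
By \eqref{eq:dual} and the first inequality in \eqref{eq:trace},
\begin{equation}\label{eq:upper}
\dist(Y)^2\le10\sup_{\Lambda\ge0}Q(\Lambda).
\end{equation}
We bound the terms of \eqref{eq:Q} according to the size of the eigenvalue $\lambda$. The matrix function $R$ is decreasing, so
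\begin{equation}\label{eq:scale}
\lambda R(\lambda)\le2t_\ell R(t_\ell)_+\qquad\text{for }t_\ell\le\lambda\le2t_\ell .
\end{equation}

For $\ell=0$, this bound also holds when $\lambda>2t_0$. To see this, recall that $\|Y\|_\infty\le d(1+\eta)$. If $\eta\le1$, then $\lambda\ge\eta\|Y\|_\infty$. Hence $Y^2(Y+\lambda I)^{-1}\le Y/(1+\eta)$ and $R(\lambda)\le0$. If $\eta>1$, then $t_0\ge\|Y\|_\infty$, and
\[
\lambda R(\lambda)\le\Tr_1(Y^2)-2t_0I\le2t_0R(t_0).
\]

Assign each eigenvalue $\lambda_j\ge t_{L-1}$ to one index $\ell$ for which \eqref{eq:scale} holds. The vectors $v_j$ are orthonormal, so the terms assigned to $\ell$ sum to at most $2\psi(t_\ell)$. For the remaining eigenvalues we use $R(\lambda)\le\eta I$. By \eqref{eq:eta}, they contribute at most
\[
d\eta\,t_{L-1}=4d^2\eta^22^{-L}\le4d^32^{-L}\dist(Y)^2\le\tfrac1{50}\dist(Y)^2 .
\]
Now \eqref{eq:upper} gives $\dist(Y)^2\le20L\psi(t)+\frac15\dist(Y)^2$, which is \eqref{eq:s2}.

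\emph{Step 3.} The matrix $\mathcal S(A)$ minimizes the function
\[
f(X')=\tfrac12\|X'-Y\|^2+\tfrac t5\langle\Pi,\Tr_1X'-I\rangle
\]
over $X'\ge0$. By the second inequality in \eqref{eq:trace}, the minimum is at least $Q(t\Pi)/5=\psi(t)/5$. Since $X\in\C$ and $f$ is $1$-strongly convex,
\begin{equation}\label{eq:s3}
\tfrac12\|X-Y\|^2\ge f(X)\ge\tfrac15\psi(t)+\tfrac12\|X-\mathcal S(A)\|^2 .
\end{equation}

Combining \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3} with the Cauchy--Schwarz inequality, we obtain
\[
\|A-X\|^2-\|\mathcal S(A)-X\|^2\ge\|A-Y\|^2+\frac{\dist(Y)^2}{62.5L}\ge\frac{(\|A-Y\|+\dist(Y))^2}{1+62.5L}.
\]
The last expression is at least $\dist(A)^2/\kappa$.
\end{IEEEproof}

\subsection{Error of Algorithm 1}
\begin{theorem}\label{thm:alg1}
Let $D$ be Hermitian and $\epsilon=\dist(D)$. Algorithm 1 returns $\hat X\in\C$ with $\rank\hat X\le\rank D_+$ such that, for every $X\in\C$,
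\begin{equation}\label{eq:alg1}
\|\hat X-X\|\le\sqrt{\|D-X\|^2-\epsilon^2/\kappa}+\delta\epsilon\le(1+\delta)\|D-X\| .
\end{equation}
If $\epsilon>0$, a value of $\delta$ computed from $D$ makes $\hat X$ an exact solution of Problem \ref{p2} after $O(\log d\,\log(d+1/\epsilon))$ passes.
\end{theorem}
\begin{IEEEproof}
The rank bound follows from \eqref{eq:rank}. Applying \eqref{eq:pass} to the point of $\C$ nearest to $Y_{k-1}$ gives $\dist(Y_k)^2\le(1-1/\kappa)\dist(Y_{k-1})^2$. By \eqref{eq:eta},
\[
\|\hat X-Y_K\|\le d^{3/2}\dist(Y_K)\le d^{3/2}e^{-K/(2\kappa)}\epsilon\le\delta\epsilon .
\]
The first pass lowers $\|D-X\|^2$ by at least $\epsilon^2/\kappa$, and later passes do not increase the distance to $X$. This proves \eqref{eq:alg1}.

Since $\|D-X\|\le\epsilon+2d$, the square root in \eqref{eq:alg1} is at most $\|D-X\|-\epsilon^2/(2\kappa(\epsilon+2d))$. Problem \ref{p2} is therefore solved once $\delta\le\epsilon/(2\kappa(\epsilon+2d))$. The number
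\[
\epsilon_0=\max\{\|D-D_+\|,\ \eta(D_+)/\sqrt d\}
\]
satisfies $\epsilon_0\le\epsilon\le2d^{3/2}\epsilon_0$ by \eqref{eq:eta} and \eqref{eq:s1}. The choice $\delta=\epsilon_0/(2\kappa(\epsilon_0+2d))$ thus suffices, and it gives the stated number of passes.
\end{IEEEproof}

\begin{remark}
Any Frobenius error bound for $D$ therefore holds unchanged for $\hat X$. By comparison, the bound for TSS in \cite{xiao} loses a factor $\sqrt d\,\Tr X$ in its last step. For example, suppose that $X$ has rank $r$ and $\|D-X\|_\infty\le\nu$ for a known $\nu$. As in thresholding arguments for tomography \cite{surawy}, the matrix $(D-\nu I)_+$ has rank at most $r$ and lies within $2\nu$ of $X$ in operator norm. Starting from it, Algorithm 1 returns $\hat X\in\C$ of rank at most $r$ with $\|\hat X-X\|\le2\sqrt{2r}\,\nu$.
\end{remark}

\subsection{Error of Algorithm 2}
\begin{theorem}\label{thm:alg2}
For every Hermitian $D$, Algorithm 2 uses $O(\delta^{-1}\log d+\log^2d)$ passes and returns $\hat X\in\C$ with
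\begin{equation}
\|\hat X-D\|\le(1+\delta)\dist(D),\qquad\|\hat X-X^\star\|\le\sqrt{2\delta}\,\dist(D).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\epsilon=\dist(D)$, $e_k=\|Y_k-X^\star\|^2$ and $\alpha=2/(k+1)$. We have
\[
\|A_k-X^\star\|^2=(1-\alpha)e_{k-1}+\alpha\epsilon^2-\alpha(1-\alpha)\|Y_{k-1}-D\|^2
\]
and $\|A_k-D\|^2\le(1-\alpha)\|Y_{k-1}-D\|^2$. Theorem \ref{thm:pass} then gives
\[
e_k\le\frac{k-1}{k+1}e_{k-1}+\frac2{k+1}\big(\epsilon^2-\|A_k-D\|^2\big)-\frac{\dist(A_k)^2}\kappa .
\]
Multiply by $k(k+1)/2$ and sum over $k$. The terms containing $e_k$ telescope, and we obtain
\[
\sum_{k=1}^Kk\|A_k-D\|^2+\frac1{2\kappa}\sum_{k=1}^Kk^2\dist(A_k)^2\le\frac{K(K+1)}2\epsilon^2 .
\]
The squared norm and $\dist$ are convex, and $(\sum_kk\dist(A_k))^2\le K\sum_kk^2\dist(A_k)^2$. Hence
\begin{equation}\label{eq:bar}
\|\bar A-D\|^2+\frac{K+1}{4\kappa}\dist(\bar A)^2\le\epsilon^2 .
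\end{equation}

Apply \eqref{eq:alg1} with parameter $1$ to the point of $\C$ nearest to $\bar A$. This gives $\|\hat X-\bar A\|\le3\dist(\bar A)$. By \eqref{eq:bar} and the Cauchy--Schwarz inequality,
\[
\|\hat X-D\|^2\le\big(\|\bar A-D\|+3\dist(\bar A)\big)^2\le\Big(1+\frac{36\kappa}{K+1}\Big)\epsilon^2\le(1+2\delta)\epsilon^2 .
\]
Finally, $\|\hat X-X^\star\|^2\le\|\hat X-D\|^2-\epsilon^2$, because $X^\star$ is the projection of $D$ onto a convex set containing $\hat X$.
\end{IEEEproof}

\section{Limits of multi-stage solutions}\label{sec:lim}
Algorithm 1 solves Problem \ref{p2} exactly and converges geometrically. Theorem \ref{thm:alg2} claims neither for Problem \ref{p1}. We now show that this difference is inherent. Throughout this section, $\mathcal K$ is either $\C$ or $\CT$, and $\dist_{\mathcal K}$ is the distance to it. We use the same symbols when the input and output dimensions differ.

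\subsection{Embedding a semidefinite program}
Let $B_1,\dots,B_m$ be real matrices with $n$ columns and $m'$ rows in total. Put $A_j=B_j^TB_j$ and assume $\sum_jA_j>0$. For a real $C_0\ge0$, consider a feasible program
\begin{equation}\label{eq:sdp}
\omega=\max\{\Tr(C_0W):W\ge0,\ \Tr(A_jW)=1\text{ for }1\le j\le m\}.
\end{equation}
Split $\mathbb C^{m'}$ into $m$ orthogonal blocks, and let $B_j$ map into the $j$-th block. Define
\[
Ux=\sum_jB_jx\otimes|j\rangle\in\mathbb C^{m'}\otimes\mathbb C^m,\qquad U^+=(U^TU)^{-1}U^T .
\]
Let $P=UU^+$ and $C=(U^+)^TC_0U^+$. For $s>0$, define
\begin{equation}\label{eq:Ds}
D_s=sC+s^2P\ge0,\qquad\phi(s)=\frac{\|D_s\|^2-\dist_{\mathcal K}(D_s)^2}{2s}-sm .
\end{equation}

\begin{proposition}\label{prop:embed}
We have $\phi(s)\to\omega$ as $s\to\infty$. If some $y\in[0,1]^m$ satisfies $\sum_jy_jA_j\ge C_0$ and $\sum_jy_j=\omega$, then $|\phi(s)-\omega|\le m^2/s$.
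\end{proposition}
\begin{IEEEproof}
Expanding the squared distance gives
\begin{equation}\label{eq:phi}
\phi(s)=\max_{X\in\mathcal K}\Big\{\langle C,X\rangle-s\big(m-\langle P,X\rangle\big)-\frac{\|X\|^2}{2s}\Big\}.
\end{equation}
Here $\langle P,X\rangle\le m$, with equality exactly when $X$ is TP and has the form $UWU^\dagger$ with $W\ge0$. The blocks are orthogonal, so $\Tr_1(UWU^\dagger)=\diag(\Tr(A_jW))$. Also $\langle C,UWU^\dagger\rangle=\Tr(C_0W)$.

An optimal $W$ therefore gives $\phi(s)\ge\omega-m^2/(2s)$. It follows that the maximizers in \eqref{eq:phi} satisfy $\langle P,X\rangle\to m$. Each of their limit points comes from a feasible $W$, so $\limsup\phi(s)\le\omega$.

For the second claim, let $B=I\otimes\diag(y)$. Then $0\le B\le I$ and $U^TBU=\sum_jy_jA_j$, so $PBP\ge C$. For any vector $z$,
\[
z^\dagger Bz\ge z^\dagger Cz-2\|Pz\|\,\|(I-P)z\|\ge z^\dagger Cz-\|z\|^2/s-s\|(I-P)z\|^2 .
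\]
Thus $C\le B+I/s+s(I-P)$. Inserting this in \eqref{eq:phi} gives $\phi(s)\le\omega+m/s$.
\end{IEEEproof}

We return to equal dimensions by padding. Let $d=bm'\ge m$ for an integer $b$. Write the output space as $\mathbb C^b\otimes\mathbb C^{m'}$ and the input space as $\mathbb C^m\oplus\mathbb C^{d-m}$. Then
\begin{equation}\label{eq:pad}
D_s'=\Big(\frac{I_b}b\otimes D_s\Big)\oplus\frac{I_{d(d-m)}}d
\quad\text{satisfies}\quad
\dist_{\mathcal K}(D_s')=\frac{\dist_{\mathcal K}(D_s)}{\sqrt b}.
\end{equation}
Indeed, the nearest point is unique, so it is invariant under the unitaries on $\mathbb C^b$ and under the sign change of $\mathbb C^{d-m}$. It thus has the form $(I_b/b\otimes X)\oplus X'$. The constraints on $X$ and $X'$ separate, and the second summand of $D_s'$ is already TP.

\subsection{Nonexistence of an exact finite-stage solution}
Call a number \emph{$q$-constructible} if it lies in a field obtained from $\mathbb Q$ by finitely many extensions, each adjoining a radical or a root of a polynomial of degree at most $q$. These numbers are closed under arithmetic operations and complex conjugation. A Hermitian matrix of size at most $q$ with $q$-constructible entries has a spectral decomposition with $q$-constructible entries. On rational data, any terminating algorithm that uses these operations and comparisons therefore has $q$-constructible output. For $q=d^2$ this covers TSS, the projection for states in \cite{smolin}, and any finite number of our passes.

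Galois obstructions in optimization go back to Bajaj \cite{bajaj}, and a model with roots of bounded degree appears in \cite{bannister}. The algebraic degree of generic semidefinite programs was studied in \cite{nie}.

\begin{theorem}\label{thm:galois}
For every $d\ge18$ and either choice of $\mathcal K$, there is a rational matrix $D\ge0$ whose nearest point in $\mathcal K$ has an entry that is not $q$-constructible for any $q<2^{\lfloor d/6\rfloor}$. For $d\ge78$ this range includes $q=d^2$.
\end{theorem}
\begin{IEEEproof}
Let $k=\lfloor d/6\rfloor$ and $p=2^k\ge8$. Regard $W$ as the Gram matrix of vectors $e_i,f_i,g_i$, $1\le i\le k$, and write $f_0$ for $g_k$. Maximize $x=\|g_k\|^2$ subject to
\begin{gather*}
\|e_i\|^2=1,\qquad\|f_i\|^2+\|g_i\|^2=1,\\
\Big\|\frac{e_i-f_i+g_i}2\Big\|^2+\Big\|\frac{e_i-f_i-g_i}2\Big\|^2+\|f_{i-1}\|^2=1
\end{gather*}
for $1\le i\le k$. This is a program \eqref{eq:sdp} with $m=3k$ and rational matrices $B_j$ that have $6k$ rows in total. We add zero rows so that $m'=d$.

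Given the first two constraints, the third says $\operatorname{Re}\langle e_i,f_i\rangle=\|f_{i-1}\|^2$. Hence $\|f_i\|\ge\|f_{i-1}\|^2$, and $1-x=\|f_k\|^2\ge x^p$. Let $\xi\in(0,1)$ be the root of $x^p+x-1$. The scalars $e_i=1$, $f_i=\xi^{2^{i-1}}$ and $g_i=(1-f_i^2)^{1/2}$ are feasible, so $\omega=\xi$. The number $-\xi$ is a root of $x^p-x-1$, whose Galois group over $\mathbb Q$ is the symmetric group $S_p$ \cite{osada}.

The function $\phi$ is semialgebraic over $\mathbb Q$. For all large $s$, it therefore satisfies an irreducible equation $H(s,\phi(s))=0$ with $H\in\mathbb Q[s,z]$, and it is given by a Puiseux series in $1/s$ with algebraic coefficients. By Proposition \ref{prop:embed}, the constant term is $\xi$.

Let $\Gamma$ be the Galois group of $H$ over $\mathbb Q(s)$, with all roots of $H$ written as Puiseux series over $\overline{\mathbb Q}$. Acting on the coefficients defines a homomorphism $\operatorname{Gal}(\overline{\mathbb Q}/\mathbb Q)\to\Gamma$. Its kernel is normal and fixes $\xi$, so it fixes all conjugates of $\xi$. Thus $S_p$ is a quotient of a subgroup of $\Gamma$.

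By Hilbert's irreducibility theorem \cite{serre}, there are arbitrarily large integers $s_0$ for which $H(s_0,z)$ is irreducible with Galois group $\Gamma$. Let $D=D'_{s_0}$ be given by \eqref{eq:pad} with $b=1$. If its nearest point had $q$-constructible entries, then $\phi(s_0)$ would be $q$-constructible by \eqref{eq:Ds}. The group $\Gamma$ would then be a quotient of a group with a subnormal series whose factors are abelian or subgroups of $S_q$. Every nonabelian simple subquotient of such a group has order at most $q!$. But $\Gamma$ has the alternating group of order $p!/2>q!$ as a subquotient, which is a contradiction.
\end{IEEEproof}

\subsection{Dependence on the accuracy}
\begin{theorem}\label{thm:space}
Fix $c>0$ and either choice of $\mathcal K$. Consider real matrices $D\ge0$ with $O(\log d)$-bit entries and $\dist_{\mathcal K}(D)\le d^{-1/4}$. If a deterministic algorithm with work space $(\log d)^{O(1)}$ approximates $\dist_{\mathcal K}(D)$ within a factor $1+d^{-c}$ on all such inputs, then $\mathrm{PSPACE}=\mathrm{EXP}$.
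\end{theorem}
\begin{IEEEproof}
Take a language in EXP and an input word. Let $G$, $\nu$ and $\omega$ be given by Lemma \ref{lem:lp} in the Appendix. We may assume that $\nu$ is large. With slack variables, the linear program of that lemma has the form \eqref{eq:sdp}, where
\[
A_j=\diag(G_{j1},\dots,G_{jn})\oplus|j\rangle\langle j|,\qquad B_j=A_j^{1/2},\qquad C_0=I_n\oplus0_m .
\]
An optimal dual solution $y\ge0$ has $\sum_jy_j=\omega\le1$. Proposition \ref{prop:embed} with $s=\nu^5$ therefore gives $|\phi(s)-\omega|\le\nu^{-3}$.

The matrix $U^TU$ is diagonal and $U^TU\ge I$. Hence $m'$, $\|D_s\|$ and $\dist_{\mathcal K}(D_s)$ are bounded by fixed powers of $\nu$. The entries of $D_s$ and the number $\|D_s\|^2$ can be computed to $O(\log\nu)$ bits in space polynomial in the length of the word.

Apply \eqref{eq:pad} with $b=\nu^\beta$, for a large integer $\beta$ depending only on $c$. Then $\dist_{\mathcal K}(D_s')\le d^{-1/3}$. Round the entries of $D_s'+d^{-7}I$ symmetrically to precision $d^{-10}$. The result $D$ is positive semidefinite and lies within $d^{-5}$ of $D_s'$, so it is an admissible input.

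Run the assumed algorithm on $D$, recomputing each input bit when it is read. This takes polynomial space. For large enough $\beta$, its answer determines $\dist_{\mathcal K}(D_s)^2=b\dist_{\mathcal K}(D_s')^2$ with additive error at most $1$. By \eqref{eq:Ds}, we obtain $\omega$ with error $O(\nu^{-3})$. By Lemma \ref{lem:lp}, this decides the language.
\end{IEEEproof}

\begin{remark}
Uniform circuits of polynomial size and polylogarithmic depth can be evaluated in polylogarithmic space \cite{borodin}. Matrix products and Hermitian spectral decompositions can be approximated by such circuits (see \cite{jain}). Unless $\mathrm{PSPACE}=\mathrm{EXP}$, Theorem \ref{thm:space} thus excludes every finite-precision scheme that achieves the guarantee of Theorem \ref{thm:alg2} with $(\log(d/\delta))^{O(1)}$ stages of this kind. It does not exclude polynomial time, which semidefinite programming achieves.
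\end{remark}

\section{Analytical example}\label{sec:ex}
We compare our algorithms with TSS and alternating projections on one family. Let $\Phi=\sum_{i,j}|ii\rangle\langle jj|$ be the identity process. Choose an orthonormal basis of maximally entangled vectors that contains the top eigenvector of $\Phi$. Let $\Theta$ project onto $n$ of the other basis vectors, where $1\le n<d^2$. Take
\[
D=\Phi+\sigma\Theta,\qquad0<\sigma\le d/n .
\]
Then $\dist(D)\le\|D-\Phi\|=\sigma\sqrt n$, and $\Tr_1D=(1+\eta_0)I$ with $\eta_0=\sigma n/d\le1$.

One round of alternating projections subtracts $(\eta_k/d)I$ and takes the positive part. It lowers each of the $n+1$ nonzero eigenvalues by $\eta_k/d$, so
\[
\eta_{k+1}=\Big(1-\frac{n+1}{d^2}\Big)\eta_k .
\]
These eigenvalues stay positive, since their total decrease is at most $\sigma n/(n+1)$. Dykstra's method has the same positive semidefinite iterates on this input.

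After $K$ rounds, the normalization of \cite{xiao} divides by $1+\eta_K$. The top eigenvalue of the result $\tilde X$ is then at most $d/(1+\eta_K)$, whereas that of both $\Phi$ and $D$ is $d$. Therefore
\begin{equation}\label{eq:ex}
\min\Big\{\frac{\|\tilde X-\Phi\|}{\|D-\Phi\|},\ \frac{\|\tilde X-D\|}{\dist(D)}\Big\}\ge\frac{\sqrt n}2\Big(1-\frac{n+1}{d^2}\Big)^K .
\end{equation}

For $K=0$ and $n=d^2-1$, this shows that TSS can lose a factor of order $d$ at arbitrarily small noise. For $K+1\le d^2/4$, choose $n+1=\lfloor d^2/(2K+2)\rfloor$. The right side of \eqref{eq:ex} is then at least $\sqrt n/4=\Omega(d/\sqrt{K+1})$. A constant ratio on all inputs thus requires $K=\Omega(d^2)$ rounds. By Theorems \ref{thm:alg1} and \ref{thm:alg2}, $O(\log^2d)$ of our passes suffice for either ratio.

\section{Conclusion}\label{sec:con}
We have shown that an unphysical process estimate can be corrected with no loss of Frobenius accuracy, at the cost of the two-stage solution up to logarithmic factors. The nearest process can be approximated to any fixed relative accuracy at a similar cost. An exact formula in radicals and spectral decompositions of polynomial size does not exist, and inverse polynomial accuracy is out of reach in polylogarithmic space unless $\mathrm{PSPACE}=\mathrm{EXP}$.

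Our constants are worst-case bounds and have not been optimized. We have not analyzed rounding errors or tested the algorithms numerically. It remains open whether $1/\delta$ in Theorem \ref{thm:alg2} can be lowered to $1/\sqrt\delta$, and whether similar results hold for multi-time processes.

\appendix[Two lemmas]
\begin{lemma}\label{lem:syl}
Let $Y,B>0$ and $TY+BT=B$. Then $\|TYT^\dagger\|\le2\|TY\|$.
\end{lemma}
\begin{IEEEproof}
Write $Y=\sum_ia_iu_iu_i^\dagger$, $N_i=B(a_iI+B)^{-1}$ and $J=TY$. Then $Tu_i=N_iu_i$ and $Ju_i=a_iN_iu_i$. The matrix $TYT^\dagger$ has the same Frobenius norm as the Hermitian matrix $Y^{1/2}T^\dagger TY^{1/2}$, whose entries are
\[
c_{ji}=\sqrt{a_ia_j}\;u_j^\dagger N_jN_iu_i .
\]
Suppose that $\theta=a_j/a_i\le1$. The resolvent expansion $N_j=\sum_{k\ge0}(1-\theta)^kN_i(I-N_i)^k$ gives
\[
c_{ji}=\sum_{k\ge0}\sqrt\theta\,(1-\theta)^k\;u_j^\dagger N_i(I-N_i)^kJu_i .
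\]
For $k\ge1$ we have
\[
\sqrt\theta\,(1-\theta)^k\le(2ek)^{-1/2},\qquad\|N_i(I-N_i)^k\|_\infty\le(ek)^{-1}.
\]
For $k=0$ both quantities are at most $1$. The vector $N_i(I-N_i)^kJu_i$ does not depend on $j$. The triangle inequality in $k$ and Bessel's inequality in $j$ thus yield
\[
\Big(\sum_{i,j:\,a_j\le a_i}|c_{ji}|^2\Big)^{1/2}\le\Big(1+\frac{\zeta(3/2)}{e\sqrt{2e}}\Big)\|J\|\le1.413\,\|J\|\le\sqrt2\,\|J\| .
\]
Since $|c_{ij}|=|c_{ji}|$, the sum over all pairs is at most $4\|J\|^2$.
\end{IEEEproof}

The next lemma combines a theorem of Feige and Kilian \cite{fk} with the sequence form of a game \cite{koller}. Related space lower bounds for linear programming appear in \cite{krr}.

\begin{lemma}\label{lem:lp}
For every language in EXP and every word $w$, there is a matrix $G\in[1,3]^{m\times n}$ with $m,n\le\nu=2^{\mathrm{poly}(|w|)}$, whose entries are computable in polynomial space, such that
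\[
\omega=\max\{\mathbf 1^Tx:x\ge0,\ Gx\le\mathbf 1\}
\]
equals $1/2$ if $w$ is in the language, and is at most $1/2-1/(60\nu^2)$ otherwise.
\end{lemma}
\begin{IEEEproof}
By \cite{fk}, the language has a game of the following kind. A probabilistic polynomial-time referee with private coins exchanges polynomially many private messages with each of two players, and then accepts or rejects. If $w$ is in the language, the first player can force an acceptance probability of at least $2/3$. Otherwise the second player can hold it to at most $1/3$.

For each sequence $\tau$ of questions and answers, let $u_\tau$ be the probability that the first player gives these answers to these questions. The strategies are exactly the vectors $u\ge0$ with $u_\emptyset=1$ and $\sum_au_{\tau qa}=u_\tau$ for every next question $q$. Write these equations as $Eu=e$, and those of the second player as $Fv=f$.

The acceptance probability is $u^TAv$. For complete sequences, $A_{\tau\tau'}$ is the probability that the referee, given their answers, asks their questions and accepts. The other entries are zero. All dimensions are at most $\nu=2^{\mathrm{poly}(|w|)}$, and all entries are computable in polynomial space.

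Against a fixed strategy, backward induction solves the dual of the opponent's linear program. Each dual variable is the probability of reaching a given question and then accepting under a best response, so it lies in $[0,1]$. If $w$ is in the language, there are therefore a strategy $u$ and a vector $0\le y\le\mathbf 1$ with
\[
F^Ty\le A^Tu,\qquad f^Ty\ge2/3 .
\]
Otherwise there are a strategy $v$ and a vector $0\le z\le\mathbf 1$ with
\[
E^Tz\ge Av,\qquad e^Tz\le1/3 .
\]

For $x=(x_0,u,y)\ge0$, let $G_0x\le0$ denote the homogeneous system
\[
\pm(Eu-x_0e)\le0,\quad F^Ty-A^Tu\le0,\quad\tfrac23x_0-f^Ty\le0,\quad x-x_0\mathbf 1\le0 .
\]
The entries of $G_0$ lie in $[-1,1]$, and one of its rows is zero. Enlarge $\nu$ so that it bounds the dimensions of $G_0$. Let $\gamma\in[0,1]$ be the minimum of $\max_j(G_0x)_j$ over probability vectors $x$.

If $w$ is in the language, then $\gamma=0$. Otherwise a minimizer satisfies $x_0\ge1/\nu-\gamma$ and
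\[
\tfrac23x_0-\gamma\le v^TF^Ty\le u^TAv+\nu\gamma\le z^TEu+\nu\gamma\le\tfrac13x_0+2\nu\gamma .
\]
These inequalities give $\gamma\ge1/(10\nu^2)$. The matrix $G=G_0+2\cdot\mathbf 1\mathbf 1^T$ has $\omega=1/(2+\gamma)$, and the claim follows.
\end{IEEEproof}

\end{document}
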